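\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\pitil}{\tilde{\pi}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\LARGE Joint tuning of the pseudo-marginal random walk Metropolis: sharp insensitivity of the asymptotic variance in high dimension\par}

\vspace{1cm}
\textbf{Abstract}
\end{center}

We prove that in high dimension the scaling of a pseudo-marginal random walk Metropolis algorithm and its noise generating mechanism can be chosen separately, with efficiency measured by the asymptotic variance of the chain itself. The log-target has a bounded Hessian and the target satisfies a Poincar\'e inequality, uniformly in the dimension $d$. The estimator has bounded relative variance and a cost that does not depend on the scaling. Its noise may depend on the position, if it changes little over one jump, and may be positively correlated between iterations, if it is refreshed with a fixed probability. Take any function with bounded kurtosis and an autocorrelation time of order $d$. As $d\to\infty$, its optimal scaling lies between $1.85$ and $2\sqrt2$, every scaling in this range is at least $74\%$ efficient, and the scaling $2.31$ is at least $93\%$ efficient. These constants are sharp, up to rounding. Conversely, the mechanism that is best at $2.31$ is at least $74\%$ as efficient as the best one at any other scaling in the range. The proof identifies a second speed, which governs motion across level sets of the target and is not an expected squared jumping distance, and bounds its dependence on the scaling for every noise distribution.

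\textbf{Classification}: 65C05, 65C40, 60J22.

\section{Introduction}
A pseudo-marginal algorithm \citep{Beau03,AR09} samples from a density $\pi$ on $\mathbb{R}^d$ using only a non-negative unbiased estimate of it. We write the estimate as $\pi(x)V_x(t)$, where $t\sim\mu$ collects the random numbers used to compute it and $\mu(V_x)=1$. From the state $(x,t)$, the pseudo-marginal random walk Metropolis proposes $y\sim N(x,\lambda^2I)$ and $t'\sim R(t,\cdot)$, and accepts the pair with probability
\[
1\wedge\frac{\pi(y)V_y(t')}{\pi(x)V_x(t)}.
\]
Here $R$ is a $\mu$-reversible Markov kernel. The standard algorithm has $R(t,\cdot)=\mu$, and other choices give correlated algorithms \citep{DDP18}. The chain is reversible with respect to $\pitil(\mathrm{d}x,\mathrm{d}t)=\pi(\mathrm{d}x)V_x(t)\mu(\mathrm{d}t)$. We call $m=(\mu,R,V)$ the \emph{noise generating mechanism}.

The user must choose both $\lambda$ and $m$, the latter typically through a number of particles. A joint search is expensive, so one would like to know how much is lost by making the two choices separately.

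\citet{STRR15} found the high-dimensional limit of the expected squared jumping distance (ESJD) when the noise does not depend on the position. For product targets they showed that it is the speed of a limiting diffusion for one coordinate. \citet{She16} proved that, in standard units, the scaling that maximises this limit is at least $2.38$, that it is at most $2\sqrt2$ if $\log V$ has a log-concave density, and that any scaling between these values then retains $70\%$ of the maximal ESJD. He conjectured that log-concavity is unnecessary. In the other direction, \citet{DPDK15} optimised bounds on the asymptotic variance and found that the best noise level depends only moderately on the proposal, for Gaussian $\log V$ with variance inversely proportional to cost. \citet{SDDP21} justified this noise model in a large-sample limit, and \citet{She24} gave variance bounds in terms of the second moment of $V$.

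The simulations of \citet{She16} suggest more than these results prove. There, efficiency was measured by effective sample size, the target was not a product, and the noise was skewed and varied across the posterior. Still, each tuning parameter was insensitive to the other. We prove a two-way statement of this kind as $d\to\infty$. It covers targets with a uniformly bounded Hessian and Poincar\'e constant, and all slowly mixing functions with bounded kurtosis. The noise must have a bounded second moment and change little over one jump, and $R$ must be positive and refresh $t$ with a fixed probability. No form is assumed for the noise distribution or for its relation to the cost.

The ESJD cannot deliver this result. It is the speed $J$ at which the chain moves along level sets of $\pi$. Across level sets the chain moves at a smaller speed $K$. Successive changes in $\log\pi$ are correlated through the retained noise, so $K$ is given by a variational problem, and not by a one-step average. This second speed governs functions such as the log-posterior, and it moves the lower end of the range of optimal scalings from $2.38$ to $1.85$. Our central estimate, Lemma \ref{lem.speeds}, bounds the dependence of $K$ on the scaling without solving the variational problem. Its easier counterpart for $J$ also gives the conjecture of \citet{She16}.

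Without noise, the analysis of \citet{RGG97} has been developed through Dirichlet forms by \citet{ZBK17} and extended to non-product targets by \citet{YRR20}. Position-dependent speeds appear in \citet{BRTP18}, and the radial motion is studied by \citet{Kam20}. Spectral gap bounds of order $1/d$ are proved by \citet{ALPW24} and \citet{AP26}, and we adapt a smoothing device from the latter. The definition of $K$ follows the corrector method of homogenisation theory \citep[e.g.][]{KV86}.

Section \ref{sect.main} gives a formula for the asymptotic variance, and then states and proves the main result, Theorem \ref{thm.main}. Section \ref{sect.sharp} shows that its constants are sharp and that positivity of $R$ cannot be dropped. Section \ref{sect.discuss} discusses its scope. The longer proofs are in the appendices.

\section{Set-up and main theoretical result}
\label{sect.main}
\subsection{The efficiency function}
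Targets, mechanisms and functions all depend on $d$, which we suppress. The constants $L$, $M$ and $\delta>0$ do not. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$, and $|\cdot|_1$ for the norm of $L^1(\mu)$. The assumption on the target is
\begin{itemize}
\item[(T)] $\pi=e^{-U}$ with $U$ smooth, $-LI\le\nabla^2U\le LI$, and $\mathrm{Var}_\pi(u)\le L\|\nabla u\|_2^2$ for $u\in H^1(\pi)$.
\end{itemize}
Neither product structure nor log-concavity is required. We parametrise the scaling by
\[
\lambda=\ell/\sqrt{s},\qquad s:=\|\nabla U\|_2^2=\pi(\mathrm{tr}\,\nabla^2U).
\]
By (T) and the Cram\'er--Rao inequality, $d/L\le s\le Ld$.

The map $(x,t)\mapsto V_x(t)$ is measurable, and we consider the following conditions.
\begin{itemize}
\item[(N1)] $\mu(V_x^2)\le M$ for all $x$.
\item[(N2)] $R(t,\cdot)\ge\delta\mu$ for all $t$.
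\item[(N3)] $\E|V_{X+Z/\sqrt d}-V_X|_1\to0$, where $X\sim\pi$ and $Z\sim N(0,I)$ are independent.
\item[(N4)] $R$ is a positive semidefinite operator on $L^2(\mu)$.
\end{itemize}
The standard algorithm satisfies (N2) and (N4). So does a positively correlated Crank--Nicolson update that is replaced by a fresh draw with probability $\delta$. For the standard algorithm only the law of $V_x$ matters. We may then take $V_x$ to be its quantile function, so that (N3) concerns the Wasserstein distance between noise laws one jump apart. Condition (N3) allows the noise to vary by a large factor over the posterior, and to depend on all $d$ coordinates. For example, it holds for $V_x(t)=e^{\sigma(x)t-\sigma(x)^2/2}$, $t\sim N(0,1)$, whenever $\|\nabla\sigma\|_2^2=o(d)$; see Appendix \ref{app.step}.

Fix $x$. Let $t\sim\mu$, $t'\sim R(t,\cdot)$ and, independently, $z\sim N(0,\ell^2)$. Put
\begin{equation}
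\label{eq.alpha}
\alpha_x:=e^{-\ell^2/8}\min\{e^{-z/2}V_x(t),\,e^{z/2}V_x(t')\}.
\end{equation}
Weighting by $e^{-\ell^2/8-z/2}V_x(t)$ gives $t$ its stationary law, and gives $z$ the limiting law $N(-\ell^2/2,\ell^2)$ of the proposed change in $\log\pi$. The remaining factor in $\alpha_x$ is the acceptance probability. The two speeds are
\begin{equation}
\label{eq.JK}
J(\ell,x):=\ell^2\,\E[\alpha_x],\qquad K(\ell,x):=\inf_\chi Q_x(\chi),\qquad Q_x(\chi):=\E\left[\alpha_x\{z+\chi(t')-\chi(t)\}^2\right],
\end{equation}
where the infimum is over bounded measurable $\chi$. For the standard algorithm, $J$ is the limiting ESJD of \citet{STRR15}, evaluated with the noise at $x$.

Let $n(x)=-\nabla U(x)/|\nabla U(x)|$, taken to be a fixed unit vector where $\nabla U=0$. For $f$ with $\pi(f)=0$ define
\begin{equation}
\label{eq.Sigma}
A:=J\,(I-nn^\top)+K\,nn^\top,\qquad
\Sigma_{\ell,m}(f):=\sup_{u\in H^1(\pi)}\left\{2\langle f,u\rangle-\langle\nabla u,A\nabla u\rangle\right\}.
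\end{equation}
Let $\var(f;\ell,m)=\lim_k k^{-1}\mathrm{Var}\sum_{i=1}^kf(X^{(i)})$ be the asymptotic variance for the stationary pseudo-marginal chain. The following result is proved in Appendix \ref{app.var}.

\begin{theorem}
\label{thm.var}
Assume (T) and (N1)--(N3). Let $\pi(f)=0$ and $\sup_d\|f\|_4<\infty$, and let $\ell=\ell_d$ stay in a compact subset of $(0,\infty)$. Then the eigenvalues of $A$ are bounded away from $0$ and $\infty$, uniformly in $x$ and $d$, and as $d\to\infty$,
\[
\var(f;\ell,m)=4s\,\Sigma_{\ell,m}(f)+o(d).
\]
\end{theorem}

Let $\cL=\mathrm{tr}\,\nabla^2-\nabla U\cdot\nabla$ be the Langevin generator and $P_r=e^{r\cL}$ its semigroup. We call $f$ \emph{slow} if
\[
\pi(f)=0,\qquad\sup_d\|f\|_4<\infty,\qquad\liminf_d\,\langle f,(-\cL)^{-1}f\rangle>0.
\]
By Theorem \ref{thm.var}, the last condition says exactly that the asymptotic variance is of order $d$. A standardised $f$ with $\sup_d\|\nabla f\|_4<\infty$ is slow, because $1\le\langle f,(-\cL)^{-1}f\rangle\|\nabla f\|_2^2$ and the Poincar\'e inequality for $f^2$ bounds $\|f\|_4$. This covers every standardised linear function. It also covers the standardised log-target. Indeed, the integrated Bochner identity and (T) give
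\begin{equation}
\label{eq.conc}
\|\cL U\|_2^2=\pi\left(\|\nabla^2U\|_{\mathrm{HS}}^2+\nabla U\cdot\nabla^2U\,\nabla U\right)\le2L^2d,\qquad
\mathrm{Var}_\pi(|\nabla U|^2)\le4L^4d,
\end{equation}
so $\mathrm{Var}_\pi(U)\ge s^2/\|\cL U\|_2^2$ is of order $d$.

\subsection{Insensitivity}
Let $\mathcal{M}$ be any set of mechanisms. Mechanism $m$ has an arbitrary cost $T_m>0$ per iteration, which does not depend on $\ell$. The efficiency is
\[
\Eff(\ell,m):=\frac{1}{T_m\,\var(f;\ell,m)}.
\]
Two explicit functions control it:
\[
K_0(\ell):=2\ell^2\left\{\left(1+\frac{\ell^2}{4}\right)\Phi\left(-\frac\ell2\right)-\frac\ell2\,\Phi'\left(\frac\ell2\right)\right\},\qquad
J_*(\ell):=\ell^2e^{-\ell^2/8},
\]
where $\Phi$ is the standard Gaussian distribution function. The first is the value of $K$ when $V\equiv1$. Each increases strictly to a maximum and then decreases strictly (for $K_0$, see Appendix \ref{app.speeds}). The maximisers are $\ell_-\approx1.851$ and $\ell_+=2\sqrt2$, respectively. Put
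\[
\eta(\ell):=\min\left\{\frac{K_0(\ell)}{K_0(\ell_-)},\frac{J_*(\ell)}{J_*(\ell_+)}\right\},\qquad\Psi(\ell):=\frac{J_*(\ell)}{K_0(\ell)}.
\]
Below, a maximiser need only attain the supremum up to a factor $1-o(1)$.

\begin{theorem}
\label{thm.main}
Assume (T), let (N1)--(N4) hold uniformly over $m\in\mathcal{M}$, and let $f$ be slow. The following hold as $d\to\infty$, uniformly over $m\in\mathcal{M}$ and over $\ell,\ell'$ in any compact subset of $(0,\infty)$.
\begin{enumerate}
\item If $\ell\le\ell'$ then
\[
\frac{K_0(\ell')}{K_0(\ell)}-o(1)\le\frac{\Eff(\ell',m)}{\Eff(\ell,m)}\le\frac{J_*(\ell')}{J_*(\ell)}+o(1).
\]
\item If $\hat\ell$ maximises $\Eff(\cdot,m)$ over $(0,\infty)$, then $\ell_--o(1)\le\hat\ell\le\ell_++o(1)$.
\item $\Eff(\ell,m)\ge\{\eta(\ell)-o(1)\}\sup_{l>0}\Eff(l,m)$.
\item If $\hat m$ maximises $\Eff(\ell,\cdot)$ over $\mathcal{M}$, then
\begin{align*}
\Eff(\ell,\hat m)&\ge\{\eta(\ell)-o(1)\}\sup_{l>0,\,m\in\mathcal{M}}\Eff(l,m),\\
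\Eff(\ell',\hat m)&\ge\left\{\frac{\Psi(\ell\wedge\ell')}{\Psi(\ell\vee\ell')}-o(1)\right\}\sup_{m\in\mathcal{M}}\Eff(\ell',m).
\end{align*}
\end{enumerate}
None of the bounds in Parts 1--3 can be improved.
\end{theorem}

Some values are
\[
\begin{array}{c|ccccc}
\ell&\ell_-&2.31&2.38&2.56&\ell_+\\\hline
\eta(\ell)&0.758&0.931&0.911&0.852&0.748
\end{array}
\]
and on $[\ell_-,\ell_+]$ the minimum of $\eta$ is at $\ell_+$. Thus, in the limit, fixing $\ell=2.31$ and tuning only $m$ attains $93\%$ of the joint optimum. A scaling that has been tuned for one mechanism and one slow function is at least $74\%$ efficient for every other such pair. Finally $\Psi(\ell_-)/\Psi(2.31)\approx0.759$ and $\Psi(2.31)/\Psi(\ell_+)\approx0.747$, so the mechanism that is best at $2.31$ is at least $74\%$ efficient throughout $[\ell_-,\ell_+]$.

\subsection*{Proof of Theorem \ref{thm.main}}
We use two lemmas, proved in Appendices \ref{app.speeds} and \ref{app.extreme}. The first needs no condition on the noise other than $\mu(V_x)=1$ and (N4).

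\begin{lemma}
\label{lem.speeds}
Assume (N4) and fix $x$. As functions of $\ell>0$, the ratios $J/K_0$ and $K/K_0$ are non-decreasing, and the ratios $J/J_*$ and $K/J_*$ are non-increasing. Moreover $K\le8J/(8+\ell^2)$.
\end{lemma}

\begin{lemma}
\label{lem.extreme}
Assume (T) and let $f$ be slow. There is $c>0$ such that for all large $d$, all $\ell>0$ and every mechanism,
\[
\var(f;\ell,m)+\|f\|_2^2\ge\frac{cs}{\ell^2e^{-c\ell^2}+e^{-c\sqrt d}}.
\]
\end{lemma}

\textit{Proof of Part 1}: the eigenvectors of $A(x)$ do not depend on $\ell$. Lemma \ref{lem.speeds} therefore gives, at every $x$,
\[
\frac{K_0(\ell')}{K_0(\ell)}A_\ell\le A_{\ell'}\le\frac{J_*(\ell')}{J_*(\ell)}A_\ell.
\]
By \eqref{eq.Sigma}, $1/\Sigma$ is increasing in $A$ and homogeneous of degree one, so it satisfies the same inequalities. Since $f$ is slow, $\Sigma$ is bounded away from $0$ and $\infty$. Theorem \ref{thm.var} applies to every sequence of mechanisms and scalings under consideration, so its error is uniform. Part 1 follows.

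\textit{Proof of Parts 2 and 3}: by Theorem \ref{thm.var}, $\var(f;2,m)=O(d)$ uniformly in $m$. By Lemma \ref{lem.extreme} there is then a compact interval outside which $\Eff(l,m)\le\Eff(2,m)/2$, for all $m$ and all large $d$. We may restrict $l$ and $\hat\ell$ to this interval. If $\hat\ell$ had a limit point below $\ell_-$, the first inequality of Part 1 would show that $\ell_-$ is better by a fixed factor. A limit point above $\ell_+$ is excluded by the second inequality. This proves Part 2. Up to $o(1)$, the ratio $\Eff(\ell,m)/\Eff(l,m)$ is at least $K_0(\ell)/K_0(l)$ if $l\le\ell$, and at least $J_*(\ell)/J_*(l)$ if $l\ge\ell$. Both are at least $\eta(\ell)$, which proves Part 3.

\textit{Proof of Part 4}: for the first inequality, take the supremum over $m$ in Part 3. For the second, let $\ell\le\ell'$. For every $m$, up to factors $1+o(1)$,
\[
\Eff(\ell',\hat m)\ge\frac{K_0(\ell')}{K_0(\ell)}\Eff(\ell,\hat m)\ge\frac{K_0(\ell')}{K_0(\ell)}\Eff(\ell,m)\ge\frac{K_0(\ell')}{K_0(\ell)}\frac{J_*(\ell)}{J_*(\ell')}\Eff(\ell',m).
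\]
For $\ell'<\ell$, exchange the roles of $K_0$ and $J_*$. Sharpness is proved in the next section. \qed

\section{Sharpness and the positivity condition}
\label{sect.sharp}
Let $\pi=N(0,I)$, so that $s=d$, and let the noise be independent of $x$. For $f_1=(|x|^2-d)/\sqrt{2d}$ we have $A\nabla f_1=K\nabla f_1$ and $-\cL f_1=2f_1$. Hence $\Sigma(f_1)=1/(2K)$. For $f_2=x_1$, the maximiser $u$ in \eqref{eq.Sigma} satisfies $\langle\nabla u,Ae_1\rangle=1$ and $\Sigma(f_2)=\langle x_1,u\rangle=\langle\nabla u,e_1\rangle$. Since $\|Ae_1-Je_1\|_2=(J-K)/\sqrt d$, we get $\Sigma(f_2)\to1/J$. By Theorem \ref{thm.var},
\begin{equation}
\label{eq.gauss}
\var(f_1;\ell,m)\sim2d/K(\ell),\qquad\var(f_2;\ell,m)\sim4d/J(\ell).
\end{equation}

With $V\equiv1$, the limiting efficiency for $f_1$ is proportional to $K_0$. For the standard algorithm with $\log V\sim N(-\sigma^2/2,\sigma^2)$, the limiting efficiency for $f_2$ is proportional to $J(\ell)=2\ell^2\Phi(-\frac12\sqrt{\ell^2+2\sigma^2})$. As $\sigma\to\infty$, $J(\ell')/J(\ell)\to J_*(\ell')/J_*(\ell)$ locally uniformly. So the curve $K_0$ is attained and the curve $J_*$ is approached. This shows that both inequalities in Part 1, both end points in Part 2 and the function $\eta$ in Part 3 are optimal.

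Condition (N4) takes the place of the log-concavity assumed by \citet{She16}, and it cannot be removed. Let $\mu$ be uniform on $\{-1,1\}$ and $V(t)=e^{tb/2}/\cosh(b/2)$. Let $R$ draw from $\mu$ with probability $\delta=e^{-2b}$, and otherwise make the antithetic move $t'=-t$. For each $b>0$, conditions (N1)--(N3) hold, and so does \eqref{eq.gauss}. As $b\to\infty$,
\[
J(\ell)=\ell^2\left\{\frac{e^{-\ell^2/8}\,\E[e^{-|z+b|/2}]}{\cosh(b/2)}+O(e^{-2b})\right\}\sim2e^{-b}\ell^2.
\]
Thus, without (N4), any given scaling can be arbitrarily inefficient.

\section{Discussion}
\label{sect.discuss}
Under the assumptions of Theorem \ref{thm.main}, a single scaling serves all mechanisms and all slow functions, with a limiting loss below $7\%$. If the target is close to Gaussian and has been whitened, then $s\approx d$ and this scaling is $\lambda\approx2.31/\sqrt d$. If $s$ is unknown, one can tune $\lambda$ with any convenient mechanism and function, and Parts 2--4 bound the loss from never retuning it. Part 4 compares scalings of the random walk. It does not say which noise level is optimal, since that depends on the costs $T_m$.

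The results are asymptotic and concern the stationary chain. We give no rate, and convergence is not claimed to be uniform in $L$, $M$ or $\delta$. The numerically optimal scalings of \citet[Table 1]{SDDP21}, for a Gaussian target and noise with $1\le d\le50$, run from $1.97$ to $2.41$. They lie in $[\ell_-,\ell_+]$, although the theorem does not apply at fixed $d$. Our assumptions exclude estimators whose relative variance is unbounded in the tails, noise that changes appreciably within one jump, and correlated updates that never refresh. Lemma \ref{lem.speeds} needs none of (N1)--(N3), so it remains available wherever an analogue of Theorem \ref{thm.var} can be proved.

\appendix
\section{Proof of Theorem \ref{thm.var}}
\label{app.var}
Throughout, $d$ is large. The positive constants $c,C$ depend only on $L,M,\delta$, the range of $\ell$ and $\sup_d\|f\|_4$. Let $q(x,y)$ be the $N(x,\lambda^2I)$ density. The Dirichlet form of the chain is
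\[
\cE(G)=\frac12\int\min\{\pi(x)V_x(t),\pi(y)V_y(t')\}\{G(y,t')-G(x,t)\}^2q(x,y)\,\mu(\mathrm{d}t)R(t,\mathrm{d}t')\md x\md y,
\]
and the spectral theorem gives
\begin{equation}
\label{eq.variational}
\var(f;\ell,m)+\|f\|_2^2=2\sup_G\{2\pitil(fG)-\cE(G)\}=2\sup_{\cE(G)\le1}\pitil(fG)^2.
\end{equation}
The suprema may be taken over $L^2(\pitil)$ or over bounded functions.

Put $\omega_x=1\wedge V_x$ and $\|G\|_*^2=\int\omega_x(t)G(x,t)^2\,\pi(\mathrm{d}x)\mu(\mathrm{d}t)$. With $0/0=0$, (N1) gives $\mu(V_x^2/\omega_x)\le1+M$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq.omega}
\mu(\omega_x)\ge(1+M)^{-1},\qquad|\pitil(fG)|\le C\|G\|_*.
\end{equation}
For $N\ge1$, a superscript $N$ on $\cE,\alpha_x,Q_x,J,K,A$ or $\Sigma$ means that $V$ is replaced by $V\wedge N$. Constants $C_N$ may also depend on $N$. We let $d\to\infty$ first, and then $N\to\infty$.

\subsection{The corrector}
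Write $\Delta\chi=\chi(t')-\chi(t)$.

\begin{lemma}
\label{lem.cell}
We have $cI\le A^N\le A\le CI$. There is a measurable $\chi_x(t)$ with $|\chi_x|\le C_N$ such that the following hold.
\begin{enumerate}
\item $\E[\alpha_x^N(z+\Delta\chi_x)\mid t]=0$ and $K^N(x)=Q^N_x(\chi_x)=\E[\alpha^N_x(z+\Delta\chi_x)z]$.
\item $|J^N(x)-J^N(y)|+|K^N(x)-K^N(y)|+\mu\{\omega_x(\chi_x-\chi_y)^2\}\le C_N|V_x-V_y|_1$.
\item $J\le J^N+C/N$ and $K(x)\le Q_x(\psi_x)\le K^N(x)+CN^{-1/5}$, where $\psi_x$ is $\chi_x$ truncated at $\pm N^{2/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
e^{-\ell^2/8-|z|/2}\omega_x(t)\omega_x(t')\le\alpha_x^N\le\alpha_x\le\{V_x(t)V_x(t')\}^{1/2}.
\]
The upper bound gives $J,K\le\ell^2$. The lower bound is even in $z$, so with (N2) and \eqref{eq.omega} it gives $J^N,K^N\ge c$. In the same way, for bounded $\chi$,
\begin{equation}
\label{eq.cellP}
\mu(\omega_x\chi^2)\le C\left\{\E[\alpha_x^N(\Delta\chi)^2]+\mu(\omega_x\chi)^2\right\}.
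\end{equation}

\textit{Part 1}: let $\rho(t)=\E[\alpha^N_x\mid t]$, so that $c\omega_x\le\rho\le N\omega_x$. On $\{V_x>0\}$ define $S\chi(t)=\E[\alpha_x^N\chi(t')\mid t]/\rho(t)$ and $g(t)=\E[\alpha^N_xz\mid t]/\rho(t)$. The map $(z,t,t')\mapsto(-z,t',t)$ preserves $\alpha^N_x$ and the underlying law. Hence the Markov kernel $S$ is reversible for $\rho\mu$, and $\mu(\rho g)=0$. Also $|g|\le CN$ and $S(t,\mathrm{d}t')\ge(c/N)\omega_x(t')\mu(\mathrm{d}t')$. By Doeblin's theorem, $\chi_x=\sum_{j\ge0}S^jg$ converges uniformly and is bounded by $C_N$. Set $\chi_x=0$ on $\{V_x=0\}$, and subtract a constant so that $\mu(\omega_x\chi_x)=0$. The equation $\chi_x-S\chi_x=g$ is the first claim. By the symmetry above it implies $\E[\alpha_x^N(z+\Delta\chi_x)\Delta\chi]=0$ for every bounded $\chi$. This gives the other claims, together with
\begin{equation}
\label{eq.pyth}
Q^N_x(\chi)-K^N(x)=\E[\alpha^N_x\{\Delta(\chi-\chi_x)\}^2].
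\end{equation}

\textit{Part 2}: by \eqref{eq.alpha}, changing the weights by $\epsilon$ in $L^1(\mu)$ changes $J$ by at most $C\epsilon$, and $Q(\chi)$ by at most $C(1+\sup\chi^2)\epsilon$. This bounds the differences of $J^N$ and $K^N$, and also $Q^N_x(\chi_y)-K^N(x)$. Moreover $|\mu(\omega_x\chi_y)|=|\mu\{(\omega_x-\omega_y)\chi_y\}|\le C_N|V_x-V_y|_1$. Now apply \eqref{eq.pyth} and \eqref{eq.cellP}.

\textit{Part 3}: put $k=N^{2/5}$. Taking $\chi=0$ in \eqref{eq.pyth} gives $\E[\alpha_x^N(\Delta\chi_x)^2]\le C$, and so $\mu(\omega_x\chi_x^2)\le C$. Let $B$ be the event that $|\chi_x(t)|\vee|\chi_x(t')|>k$. By the Cauchy--Schwarz and Markov inequalities, $\E[\alpha^N_xz^2\ind_B]\le C\mu(V_x\ind_{|\chi_x|>k})\le C/k$. Since $\Delta\psi_x$ lies between $0$ and $\Delta\chi_x$,
\[
(z+\Delta\psi_x)^2\le(z+\Delta\chi_x)^2+2|z||\Delta\chi_x|\ind_B.
\]
Thus $Q^N_x(\psi_x)\le K^N(x)+Ck^{-1/2}$. Finally $|V_x-V_x\wedge N|_1\le M/N$, so removing the truncation of $V$ adds at most $Ck^2/N$ to $Q_x^N(\psi_x)$ and at most $C/N$ to $J^N$.
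\end{proof}

In particular,
\begin{equation}
\label{eq.SigmaN}
|\Sigma-\Sigma^N|\le CN^{-1/5}.
\end{equation}

\subsection{Three analytic estimates}
The first estimate adapts the smoothing argument of \citet{AP26} to the extended state space.

\begin{lemma}
\label{lem.smooth}
For each bounded $G(x,t)$ there is $\tilde G\in H^1(\pi)$ with $\lambda^2\|\nabla\tilde G\|_2^2+\|G-\tilde G\|_*^2\le C\cE(G)$.
\end{lemma}

\begin{proof}
Let $\bar G(x)=\mu\{\omega_xG(x,\cdot)\}/\mu(\omega_x)$. The minimum in $\cE$ is at least $\{\pi(x)\wedge\pi(y)\}\omega_x(t)\omega_y(t')$. So by (N2) and \eqref{eq.omega},
\begin{equation}
\label{eq.Elower}
\cE(G)\ge c\iint q(x,y)\{\pi(x)\wedge\pi(y)\}\left[\{\bar G(y)-\bar G(x)\}^2+\mu\{\omega_x(G(x,\cdot)-\bar G(x))^2\}\right]\md x\md y.
\end{equation}
Write $a^\circ=\min\{\max(a,0),1\}$ and define $k(x,y)=q(x,y)(a_1^\circ a_2^\circ)^2$, where
\[
a_1=\frac{1-\nabla U(x)\cdot(y-x)}{1+\lambda|\nabla U(x)|},\qquad a_2=3\sqrt d-\frac{|y-x|}{\lambda}.
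\]
Where $k>0$ we have $U(y)-U(x)\le1+9L\lambda^2d/2\le C$. Hence $\pi(x)k(x,y)\le Cq(x,y)\{\pi(x)\wedge\pi(y)\}$. Under $q(x,\cdot)$, the event $a_1\ge1$ has probability at least $\Phi(-1)$, and $a_2\ge1$ has probability tending to one. So $\int k(x,y)\md y\ge c$.

Define $\tilde G(x)=\int k(x,y)\bar G(y)\md y/\int k(x,y)\md y$, which is locally Lipschitz. Where $k>0$, direct differentiation gives $|\nabla_xa_1^\circ|+|\nabla_xa_2^\circ|\le C/\lambda$ almost everywhere. For a unit vector $e$ it follows that
\[
|e\cdot\nabla_xk|\le\sqrt{kq}\left\{\lambda^{-2}|e\cdot(y-x)|+C/\lambda\right\}.
\]
Since $\nabla\tilde G(x)=\int\nabla_xk\,\{\bar G(y)-\tilde G(x)\}\md y/\int k\md y$, the Cauchy--Schwarz inequality yields
\[
\lambda^2|\nabla\tilde G(x)|^2+\{\tilde G(x)-\bar G(x)\}^2\le C\int k(x,y)\{\bar G(y)-\bar G(x)\}^2\md y.
\]
Integrate against $\pi$ and use \eqref{eq.Elower}, whose second term also bounds $c\|G-\bar G\|_*^2$.
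\end{proof}

From now on $u$ is the centred maximiser for $\Sigma^N$. Thus
\begin{equation}
\label{eq.weak}
\langle\nabla v,A^N\nabla u\rangle=\langle f,v\rangle\quad\text{for all }v\in H^1(\pi),\qquad\Sigma^N=\langle f,u\rangle.
\end{equation}

\begin{lemma}
\label{lem.meyers}
There is $p>2$, independent of $d$ and $N$, such that $\|\nabla u\|_p\le C$.
\end{lemma}

\begin{proof}
We use the perturbation argument of \citet{Mey63} and the following theorem of \citet{Bak87}; see also \citet{CD13}. If $\nabla^2U\ge-LI$ and $1<r<\infty$, then $\mathcal{R}=\nabla(L-\cL)^{-1/2}$ is bounded from $L^r(\pi)$ to $L^r(\pi;\mathbb{R}^d)$, with a bound that depends only on $r$.

Interpolation between $L^2$ and $L^\infty$ gives $\|P_rg\|_4\le Ce^{-r/(2L)}\|g\|_4$ for centred $g$. So $\mathcal{B}=I+L(-\cL)^{-1}$ has norm at most $C$ on centred functions in $L^4$. The orthogonal projection of $L^2(\pi;\mathbb{R}^d)$ onto gradients is $\Pi=\mathcal{R}\mathcal{B}\mathcal{R}^*$, and hence has norm at most $C$ on $L^4$. Likewise $\xi=\nabla(-\cL)^{-1}f=\mathcal{R}(L-\cL)^{-1/2}\mathcal{B}f$ satisfies $\|\xi\|_4\le C$.

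Equation \eqref{eq.weak} says that $\Pi(A^N\nabla u)=\xi$, that is,
\[
\nabla u=\Pi(I-\ell^{-2}A^N)\nabla u+\ell^{-2}\xi.
\]
Here $0\le I-\ell^{-2}A^N\le(1-c)I$. By the Riesz--Thorin theorem, the norm of $\Pi$ on $L^p$ tends to one as $p\downarrow2$, uniformly in $d$. For some $p\in(2,4)$ the Neumann series for $\nabla u$ therefore converges in both $L^2$ and $L^p$, with a uniform bound.
\end{proof}

Put $h=\lambda^2/2$. Under $\PP$, let $\mathrm{d}X_r=-\nabla U(X_r)\md r+\sqrt2\md B_r$ with $X_0\sim\pi$, and let $Z=B_h/\sqrt h$. Independently let $t\sim\mu$ and $t'\sim R(t,\cdot)$. Write $\|\cdot\|_\PP$ for the $L^2$ norm on this space, and $\Delta G=G(X_h,t')-G(X_0,t)$. For $v\in H^1(\pi)$ the spectral theorem gives
\begin{equation}
\label{eq.spectral}
\|\Delta v\|_\PP\le\lambda\|\nabla v\|_2,\qquad\|v-P_rv\|_2^2\le r\|\nabla v\|_2^2.
\end{equation}

\begin{lemma}
\label{lem.lin}
For $v\in H^1(\pi)$ let $\mathcal{D}(v)=\langle\nabla v,\nabla(v-P_hv)\rangle$. Then
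\[
\|\nabla v(X_h)-\nabla v(X_0)\|_\PP^2+\|\lambda^{-1}\Delta v-\nabla v(X_0)\cdot Z\|_\PP^2\le4\mathcal{D}(v)+Ch\|\nabla v\|_2^2.
\]
\end{lemma}

\begin{proof}
The derivative of $X_r$ with respect to $X_0$ is within $e^{Lr}-1$ of the identity. Hence
\begin{equation}
\label{eq.commute}
\|\nabla P_rv-P_r\nabla v\|_2\le Cr\|\nabla v\|_2\qquad(r\le h).
\end{equation}
The first term equals $2\langle\nabla v,\nabla v-P_h\nabla v\rangle$, which is at most $2\mathcal{D}(v)+Ch\|\nabla v\|_2^2$. Next, $v(X_h)=P_hv(X_0)+\sqrt2\int_0^h\nabla P_{h-r}v(X_r)\cdot\mathrm{d}B_r$. Therefore
\[
\E[\lambda^{-1}\Delta v\,\nabla v(X_0)\cdot Z]=\frac1h\int_0^h\langle\nabla v,P_r\nabla P_{h-r}v\rangle\md r\ge(1-Ch)\|\nabla v\|_2^2-\mathcal{D}(v).
\]
Expand the square in the second term and use \eqref{eq.spectral}.
\end{proof}

\subsection{One step of the chain}
\label{app.step}
Let $\QQ$ be the law under which $X_0\sim\pi$ and $(X_r-X_0)/\sqrt2$ is an independent Brownian motion on $[0,h]$. Under $\QQ$, $(X_0,X_h)$ has density $\pi(x)q(x,y)$. As $\nabla U$ is Lipschitz, the Girsanov and It\^o formulae give $\mathrm{d}\QQ/\mathrm{d}\PP=\Gamma e^{-\zeta/2}$, where
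\[
\zeta=U(X_0)-U(X_h),\qquad\Gamma=\exp\left\{-\int_0^h\left(\tfrac12\cL U+\tfrac14|\nabla U|^2\right)(X_r)\md r\right\}.
\]
Thus
\begin{equation}
\label{eq.Epath}
\cE(F,G)=\tfrac12\E[\alpha\,\Delta F\,\Delta G],\qquad\alpha:=\Gamma\min\{e^{-\zeta/2}V_{X_0}(t),\,e^{\zeta/2}V_{X_h}(t')\}.
\end{equation}
By \emph{reversal} we mean reversing the path and exchanging $t$ and $t'$. It preserves $\PP$, $\Gamma$, $|\zeta|$ and $\alpha$, and it changes the signs of $\zeta$ and $\Delta F$.

Put $z=\ell\,n(X_0)\cdot Z$. This is $N(0,\ell^2)$ and independent of $(X_0,t,t')$. Let $\alpha_0=\alpha_{X_0}$, as in \eqref{eq.alpha}. We claim that
\begin{equation}
\label{eq.limits}
\zeta-z,\quad\Gamma-e^{-\ell^2/8},\quad|n(X_h)-n(X_0)|,\quad|V_{X_h}-V_{X_0}|_1\ \longrightarrow\ 0\quad\text{in $\PP$-probability},
\end{equation}
and that
\begin{equation}
\label{eq.L1}
\E|\alpha-\alpha_0|\to0.
\end{equation}

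By \eqref{eq.spectral}, applied coordinatewise with $r$ in place of $h$, $\E|\nabla U(X_r)-\nabla U(X_0)|^2\le2hL^2d\le C$ for $r\le h$. By \eqref{eq.conc}, $h\|\cL U\|_2\to0$ and $|\nabla U|^2/s\to1$ in $L^2(\pi)$. These facts and the identity $\zeta=-\int_0^h\cL U(X_r)\md r-\sqrt2\int_0^h\nabla U(X_r)\cdot\mathrm{d}B_r$ give the first three limits.

By reversal, both of $\Gamma e^{\pm\zeta/2}$ have mean one. So do the uniformly integrable variables $e^{\pm z/2-\ell^2/8}$. Scheff\'e's argument gives
\begin{equation}
\label{eq.scheffe}
\E\left|\Gamma e^{\pm\zeta/2}-e^{\pm z/2-\ell^2/8}\right|\to0.
\end{equation}
In particular $\PP$ and $\QQ$ are mutually contiguous. So (N3) is equivalent to the fourth limit in \eqref{eq.limits} when $h=1/(2d)$. To pass to general $h\le C/d$, put $H(x,y)=\mu\{(\sqrt{V_x}-\sqrt{V_y})^2\}$, so that $H\le|V_x-V_y|_1\le2\sqrt H$. Then $\E H(X_0,X_h)=2\int\langle\sqrt{V_\cdot(t)},(I-P_h)\sqrt{V_\cdot(t)}\rangle\mu(\mathrm{d}t)$ is increasing and subadditive in $h$, which proves the fourth limit. Together with \eqref{eq.scheffe} it gives \eqref{eq.L1}. The same proof of \eqref{eq.L1} applies to the weights $V\wedge N$.

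In the log-normal example of Section \ref{sect.main}, $|V_x-V_y|_1\le|\sigma(x)-\sigma(y)|$. There (N3) follows from \eqref{eq.spectral} and contiguity.

Now let $\beta=n\cdot\nabla u$ and define
\[
F(x,t)=\sqrt s\,u(x)+\beta(x)\gamma_x(t),\qquad
\theta=\ell\,\nabla u(X_0)\cdot Z+\beta(X_0)\{\gamma_{X_0}(t')-\gamma_{X_0}(t)\}.
\]
We consider two cases. In case (a), $\gamma=\psi$ and the weights are $V$. In case (b), $\gamma=\chi$, and $\alpha$ and $\alpha_0$ are formed with the weights $V\wedge N$.

\begin{lemma}
\label{lem.step}
In both cases $\alpha(\Delta F)^2$ is uniformly integrable, and $\|\sqrt\alpha\,\Delta F-\sqrt{\alpha_0}\,\theta\|_\PP\to0$.
\end{lemma}

\begin{proof}
We first show that $\mathcal{D}(u)\to0$. Write $\mathsf{a}(v)=\langle\nabla v,A^N\nabla v\rangle$. By \eqref{eq.limits} and Part 2 of Lemma \ref{lem.cell}, the bounded operator norm of $A^N(X_h)-A^N(X_0)$ tends to zero in probability. Hence \eqref{eq.commute}, Jensen's inequality and Lemma \ref{lem.meyers} give
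\[
\mathsf{a}(P_hu)\le\E[\nabla u(X_h)\cdot A^N(X_0)\nabla u(X_h)]+Ch=\mathsf{a}(u)+o(1).
\]
By \eqref{eq.weak} and \eqref{eq.spectral}, $\mathsf{a}(u-P_hu)=\mathsf{a}(P_hu)-\mathsf{a}(u)+2\langle f,u-P_hu\rangle\le o(1)$. So $\mathcal{D}(u)\to0$.

Next, $\Delta F-\theta$ equals
\[
\ell\{\lambda^{-1}\Delta u-\nabla u(X_0)\cdot Z\}+\{\beta(X_h)-\beta(X_0)\}\gamma_{X_h}(t')+\beta(X_0)\{\gamma_{X_h}(t')-\gamma_{X_0}(t')\}.
\]
The first two terms tend to zero in probability, by Lemma \ref{lem.lin} and \eqref{eq.limits}. The third does so after multiplication by $\sqrt{\alpha_0}$. This follows from Part 2 of Lemma \ref{lem.cell}, because $|\psi_x-\psi_y|\le|\chi_x-\chi_y|$ and $\alpha_0/\omega_{X_0}(t')\le e^{z/2}\{1\vee V_{X_0}(t')\}$ is tight. Since $\Delta F$ is tight, \eqref{eq.L1} shows that $\sqrt\alpha\,\Delta F-\sqrt{\alpha_0}\,\theta\to0$ in probability.

It remains to check uniform integrability. On the segment from $x$ to $y$, (T) gives $\pi\ge\{\pi(x)\wedge\pi(y)\}e^{-L|y-x|^2/8}$. Integrating $\nabla u$ along the segment,
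\[
\iint q(x,y)\{\pi(x)\wedge\pi(y)\}|u(y)-u(x)|^p\md x\md y\le\lambda^p\,\E\left[|\nabla u(X_0)\cdot Z|^pe^{L\lambda^2|Z|^2/8}\right]\le C\lambda^p.
\]
Under the measure $\alpha\,\mathrm{d}\PP$, the density of $(X_0,X_h)$ is at most $q(x,y)\{\pi(x)\wedge\pi(y)\}$. So $\E[\alpha|\Delta F|^p]\le C_N$. Conditioning on $X_0$ gives $\E[\alpha_0|\theta|^p]\le C_N$. Now $\alpha_0$ is bounded in $L^2$, so $\alpha_0$ and, by \eqref{eq.L1}, $\alpha$ are uniformly integrable. By H\"older's inequality, so are $\alpha(\Delta F)^2$ and $\alpha_0\theta^2$.
\end{proof}

Write $\nabla_\perp u=\nabla u-\beta n$. Evaluating functions of position at $X_0$,
\begin{equation}
\label{eq.theta}
\theta=\ell\,\nabla_\perp u\cdot Z+\beta\{z+\gamma(t')-\gamma(t)\}.
\end{equation}
Given $X_0$, the first term is a centred Gaussian that is independent of $(z,t,t')$. Lemmas \ref{lem.step} and \ref{lem.cell} and equation \eqref{eq.weak} therefore give
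\begin{equation}
\label{eq.energy}
2\cE(F)\le\Sigma^N+CN^{-1/5}+o(1)\ \text{ in case (a)},\qquad2\cE^N(F)=\Sigma^N+o(1)\ \text{ in case (b)}.
\end{equation}

\subsection{The two bounds}
\textit{Lower bound}: take case (a). Then $\pitil(fF)=\sqrt s\,\Sigma^N+O(1)$. Inserting $G=2\sqrt s\,F$ in \eqref{eq.variational} and using \eqref{eq.energy},
\begin{equation}
\label{eq.lower}
\var(f;\ell,m)\ge4s\{\Sigma^N-CN^{-1/5}-o(1)\}.
\end{equation}

\textit{Upper bound}: take case (b). We show that $2\sqrt s\,F$ is an approximate solution of the Poisson equation. Choose $k\to\infty$ so slowly that $e^{k/4}\|\sqrt\alpha\,\Delta F-\sqrt{\alpha_0}\,\theta\|_\PP\to0$. Let
\[
\cG=\{\Gamma\le1,\ |\zeta|\le k\},\qquad\Theta=\alpha\,\Delta F\,\ind_\cG,\qquad\omega=\omega_{X_0}(t).
\]
Then $\PP(\cG)\to1$, and $\Theta$ changes sign under reversal. We have
\[
\frac{\Theta-\alpha_0\theta}{\sqrt\omega}=\sqrt{\frac\alpha\omega}\,\ind_\cG\left(\sqrt\alpha\,\Delta F-\sqrt{\alpha_0}\,\theta\right)+\left(\sqrt\alpha\,\ind_\cG-\sqrt{\alpha_0}\right)\sqrt{\frac{\alpha_0}\omega}\,\theta.
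\]
On $\cG$ we have $\alpha/\omega\le Ne^{k/2}$, so the first term tends to zero in $L^2$. In the second term, the bracket is bounded by $\sqrt N$ and tends to zero in probability. The remaining factor is bounded in $L^p$, because $\alpha_0/\omega\le Ne^{-z/2}$. Using also the uniform integrability in Lemma \ref{lem.step},
\[
\epsilon:=\|(\Theta-\alpha_0\theta)/\sqrt\omega\|_\PP+\|\sqrt\alpha\,\Delta F\,\ind_{\cG^c}\|_\PP\to0.
\]
By \eqref{eq.theta} and Part 1 of Lemma \ref{lem.cell},
\begin{equation}
\label{eq.flux}
\E[\alpha_0\theta\mid X_0,t]=0,\qquad\E[\alpha_0\theta Z\mid X_0]=\ell^{-1}(A^N\nabla u)(X_0).
\end{equation}

Choose $\tau\to\infty$ with $\epsilon\sqrt\tau\to0$ and $\tau=o(d)$. Let $G$ be bounded with $\cE(G)\le1$, so that $\cE^N(G)\le1$ too. All errors below are uniform in $G$. Put $v=P_{\tau h}\tilde G$, with $\tilde G$ from Lemma \ref{lem.smooth}. That lemma, \eqref{eq.spectral} and the inequality $(1-e^{-r})e^{-2\tau r}\le1/\tau$ give
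\begin{equation}
\label{eq.v}
\lambda\|\nabla v\|_2\le C,\qquad\|G-v\|_*\le C\sqrt\tau,\qquad\lambda^2\mathcal{D}(v)\le C/\tau.
\end{equation}
By \eqref{eq.Epath},
\[
2\cE^N(F,G)=\E[\Theta\,\Delta(G-v)]+\E[\Theta\,\Delta v]+O(\epsilon).
\]
By reversal, the first term equals $-2\E[\Theta\,(G-v)(X_0,t)]$. This is $O(\epsilon\sqrt\tau)$, by the first identity in \eqref{eq.flux} and \eqref{eq.v}. In the second term, replacing $\Theta$ by $\alpha_0\theta$ costs $O(\epsilon)$, by \eqref{eq.spectral}. Replacing $\Delta v$ by $\lambda\nabla v(X_0)\cdot Z$ then costs at most $C_N(\tau^{-1}+h)^{1/2}$, by Lemma \ref{lem.lin}. The second identity in \eqref{eq.flux}, followed by \eqref{eq.weak}, \eqref{eq.omega} and \eqref{eq.v}, now gives
\[
2\cE^N(F,G)=s^{-1/2}\langle f,v\rangle+o(1)=s^{-1/2}\pitil(fG)+o(1).
\]
By the Cauchy--Schwarz inequality and \eqref{eq.energy}, $\pitil(fG)^2\le2s\{\Sigma^N+o(1)\}$. So \eqref{eq.variational} yields $\var(f;\ell,m)\le4s\{\Sigma^N+o(1)\}$. Combine this with \eqref{eq.lower} and \eqref{eq.SigmaN}, and let $N\to\infty$. \qed

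\section{Proof of Lemma \ref{lem.speeds}}
\label{app.speeds}
We drop $x$, put $\kappa=\ell^2$, and use a dot for derivatives in $\kappa$. Let $\phi$ be the $N(0,\kappa)$ density. Define a finite measure and, almost everywhere with respect to it, a function, by
\[
\nu(\mathrm{d}t,\mathrm{d}t')=\{V(t)V(t')\}^{1/2}\mu(\mathrm{d}t)R(t,\mathrm{d}t'),\qquad b=\log V(t')-\log V(t).
\]
Applying (N4) to the function $V^{1/2+i\xi}$ gives $\nu(e^{i\xi b})\ge0$ for real $\xi$. It also gives $\nu(1)\ge\mu(\sqrt V)^2>0$. By Fourier inversion,
\begin{equation}
\label{eq.pd}
\nu[g(b)]\ge0\quad\text{for continuous integrable $g$ with a non-negative integrable Fourier transform.}
\end{equation}
Set
\[
H(b)=\int\phi(z)e^{-|z+b|/2}\md z,\qquad D(a,b)=\int\phi(z)e^{-|z+b|/2}(z+a)^2\md z.
\]
The second derivative of $e^{-|r|/2}$ is $\frac14e^{-|r|/2}$ minus a unit mass at zero. With Gaussian integration by parts, this gives
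\begin{equation}
\label{eq.HD}
H''=\tfrac14H-\phi,\qquad D=\kappa H+\kappa^2H''+2a\kappa H'+a^2H.
\end{equation}
Let $\mathcal{A}$ be the closure of $\{\Delta\chi:\chi\text{ bounded}\}$ in $L^2(e^{-|b|/2}\nu)$. It does not depend on $\kappa$, and it contains $b$, as one sees by truncating $\log V$. By \eqref{eq.JK},
\[
J=\kappa e^{-\kappa/8}\nu[H],\qquad K=e^{-\kappa/8}\min_{a\in\mathcal{A}}\nu[D(a,b)].
\]
After multiplication by $e^{|b|/2}$, the coefficients of the quadratic $a\mapsto D(a,b)$ are continuously differentiable functions of $\kappa$ with values in $L^\infty(\mathrm{d}b)$, and the leading one is bounded below. So the minimiser $a$ exists, $K$ is positive and continuously differentiable, and $\dot K$ may be computed with $a$ held fixed. The minimiser satisfies
\begin{equation}
\label{eq.orth}
\nu[a(\kappa H'+aH)]=0.
\end{equation}

\textit{A differential identity}: since $\dot\phi=\phi''/2$, two integrations by parts give
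\[
\dot D=\tfrac18D+H+2\kappa H''+2aH'-\tfrac12\phi(b)(a-b)^2.
\]
By \eqref{eq.HD} and \eqref{eq.orth}, $e^{\kappa/8}K=\kappa\,\nu[H+\kappa H''+aH']$. Hence
\begin{equation}
\label{eq.Kdot}
\frac{\dot K}{K}=\frac2\kappa-\frac{\nu[H+\frac12\phi(b)(a-b)^2]}{\nu[D(a,b)]},\qquad\text{and similarly}\qquad\frac{\dot J}{J}=\frac1\kappa-\frac{\nu[\phi(b)]}{2\nu[H]}.
\end{equation}

\textit{Comparison with $J_*$}: put $w=(\xi^2+\frac14)^{-1}\in(0,4]$. The Fourier transform of $H$ is $we^{-\kappa\xi^2/2}$, which decreases in $\kappa$. By \eqref{eq.pd}, $J/J_*=\nu[H]$ is non-increasing.

Let $\gamma=\kappa/(8+\kappa)$, so that $(1-\gamma)\kappa=8\gamma$. Write $z+\gamma b=(1-\gamma)z+\gamma(z+b)$ and expand the square. The Fourier transform of $b\mapsto D(\gamma b,b)$, divided by that of $H$, is then
\begin{align*}
&(1-\gamma)^2(\kappa-\kappa^2\xi^2)+4\gamma(1-\gamma)\kappa\xi^2w+\gamma^2(2w-8\xi^2w^2)\\
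&\qquad=8\gamma(1-\gamma)+2\gamma^2w-8\gamma^2\xi^2(8-4w+w^2)\le8\gamma.
\end{align*}
By \eqref{eq.pd}, $\nu[D(a,b)]\le\nu[D(\gamma b,b)]\le8\gamma\,\nu[H]$. This is the bound $K\le8J/(8+\ell^2)$. Inserting it in \eqref{eq.Kdot} gives
\[
\frac{\dot K}{K}\le\frac2\kappa-\frac1{8\gamma}=\frac1\kappa-\frac18=\frac{\dot J_*}{J_*}.
\]

\textit{A concave sequence}: let $y_{-1}(r)=e^{-r^2/2}$ and $y_j(r)=\int_r^\infty y_{j-1}$ for $j\ge0$. Put
\[
c_j=\ell^j\,\frac{y_j(\ell/2)}{y_0(\ell/2)}\quad(j\ge-1),\qquad r_j=\frac{c_{j-1}}{c_j}\quad(j\ge0).
\]
For $j\ge0$, $j!\,c_j$ is the $j$th moment of the density proportional to $e^{-r^2/(2\kappa)-r/2}$ on $r>0$. The value of this density at zero is $c_{-1}$. Integration by parts gives
\begin{equation}
\label{eq.rec}
(j+1)c_{j+1}/\kappa+c_j/2=c_{j-1},\qquad\text{that is,}\qquad(r_j-\tfrac12)r_{j+1}=(j+1)/\kappa.
\end{equation}
We also have $(e^{r^2/2}y_j')'=je^{r^2/2}y_j$. So, among linear combinations $g$ of $y_0,y_1,\dots$ with $g(\ell/2)=1$, the function $y_j/y_j(\ell/2)$ minimises
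\[
\int_{\ell/2}^\infty\{g'(r)^2+jg(r)^2\}e^{r^2/2}\md r,
\]
and the minimum is $\ell e^{\kappa/8}r_j$. A minimum of affine functions of $j$ is concave. Hence $(r_j)_{j\ge0}$ is concave, and therefore log-concave. In particular $r_{j+2}/r_{j+1}\le r_2/r_1$. Since $c_0=1$, we obtain
\begin{equation}
\label{eq.concave}
r_0+r_2\le2r_1,\qquad(c_{j+1}/c_1)^2\le c_j\,c_{j+2}/c_2\quad(j\ge0).
\end{equation}

\textit{Comparison with $K_0$}: for $i=0,1,2$ let $S_i=\sum_{k\ge1}c_{2k+i}(b/\kappa)^{2k}$. Then
\begin{equation}
\label{eq.series}
H=\frac{2\phi}{c_{-1}}(1+S_0),\qquad\kappa H'=-\frac{b\phi}{c_{-1}}(c_1+S_1),\qquad\kappa H+\kappa^2H''-2c_2H=b^2\phi\,(c_2+S_2).
\end{equation}
The first identity comes from expanding $e^{rb/\kappa}$ in $H(b)=\phi(b)\int e^{-r^2/(2\kappa)-|r|/2+rb/\kappa}\md r$. The second follows by differentiation and \eqref{eq.rec}. In the third, the left side is a constant multiple of $H$ minus $\kappa^2\phi$, by \eqref{eq.HD}. It vanishes at $b=0$ because $D(0,0)=2c_2H(0)$. So it equals $\kappa^2\phi S_0$, which is the right side.

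Without noise, $a=b=0$ and $J$ equals $J_0=2\ell^2\Phi(-\ell/2)$. Then \eqref{eq.Kdot} reads
\begin{equation}
\label{eq.K0}
\frac{\dot K_0}{K_0}=\frac2\kappa-\frac1{2c_2}=\frac1\kappa\left(2-\frac{J_0}{K_0}\right).
\end{equation}
The ratio $K_0/J_0=2c_2/\kappa$ is the second moment of the density proportional to $e^{-r^2/2-\ell r/2}$ on $r>0$. It decreases strictly from $1$ to $0$ as $\ell$ increases. This proves the unimodality of $K_0$ stated in Section \ref{sect.main}. By \eqref{eq.series}, $\phi/H$ is largest at $b=0$, so $\dot J/J\ge\dot J_0/J_0$; this step is due to \citet{She16}. Hence $J/K_0=(J/J_0)(J_0/K_0)$ is non-decreasing.

By \eqref{eq.Kdot} and \eqref{eq.K0}, it remains to prove that $\nu[D]\ge2c_2\,\nu[H+\frac12\phi(b)(a-b)^2]$. In view of \eqref{eq.orth}, it is enough that for all real $a$ and $b$,
\[
W:=D-2c_2\left\{H+\tfrac12\phi(b)(a-b)^2\right\}+\left(\frac{2c_{-1}c_2}{c_1}-2\right)a(\kappa H'+aH)\ge0.
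\]
Substituting \eqref{eq.HD} and \eqref{eq.series},
\[
\frac{W}{c_2\phi(b)}=\left\{a^2S_0-2ab\frac{S_1}{c_1}+b^2\frac{S_2}{c_2}\right\}+(\Lambda-1)a^2(1+S_0),\qquad\Lambda=\frac4{c_1}-\frac2{c_{-1}c_2}.
\]
In the braces, the coefficient of each $(b/\kappa)^{2k}$ is a non-negative quadratic form in $(a,b)$, by the second inequality in \eqref{eq.concave}. By \eqref{eq.rec}, $(r_1-\frac12)r_2=2(r_0-\frac12)r_1$. Therefore
\[
\Lambda=\frac{4r_0r_1-2r_1r_2}{r_0}=\frac{2r_1-r_2}{r_0}\ge1,
\]
by the first inequality in \eqref{eq.concave}. So $W\ge0$. \qed

\section{Proof of Lemma \ref{lem.extreme}}
\label{app.extreme}
Here constants do not depend on $\ell$ or $m$. The spectral measure of $f$ for $-\cL$ has bounded mass and is supported in $[1/L,\infty)$. Since $f$ is slow, it gives mass at least $c$ to a fixed bounded interval. Hence $\langle f,P_1f\rangle\ge c$. Let $g$ be $f$ truncated at a large fixed level, and let $u=P_1g$. The bound on $\|f\|_4$ gives $\langle f,u\rangle\ge c$. Also $|u|\le C$ and $|\nabla u|\le C$, the latter by the reverse local Poincar\'e inequality under $\nabla^2U\ge-LI$ \citep[Theorem 4.7.2]{BGL14}. By \eqref{eq.variational}, it suffices to show that
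\begin{equation}
\label{eq.goal}
s\,\cE(u)\le C\left(\ell^2e^{-c\ell^2}+e^{-c\sqrt d}\right).
\end{equation}

Let $\varrho$ be the total mass of $\sqrt{\pi(x)\pi(y)}\,q(x,y)\md x\md y$. We have
\[
\cE(u)\le\frac12\iint\sqrt{\pi(x)\pi(y)}\,q(x,y)\{u(y)-u(x)\}^2\md x\md y\le C(\lambda^2\wedge1)\varrho.
\]
For $\lambda^2>1/L$ the last step holds because $u$ is bounded. For $\lambda^2\le1/L$, write $q$ as the convolution of two Gaussian kernels of variance $\lambda^2/2$. Given the intermediate point $x'$, the points $x$ and $y$ are independent, with common density proportional to $\exp\{-U(x)/2-|x-x'|^2/\lambda^2\}$. This density is $\lambda^{-2}$-strongly log-concave, so $u$ has variance at most $C\lambda^2$ under it.

Let $\Upsilon$ be the unitary Fourier transform of $\sqrt\pi$, so that $\varrho=\int e^{-\lambda^2|\xi|^2/2}|\Upsilon(\xi)|^2\md\xi$. Let $B$ be the ball of radius $2\sqrt{Ld}$ about the mean of $\pi$. The Poincar\'e inequality implies exponential concentration of Lipschitz functions \citep[Section 4.4]{BGL14}, so $\pi(B^c)\le Ce^{-c\sqrt d}$. The transform of $\sqrt\pi\,\ind_B$ has squared modulus at most $\mathrm{vol}(B)$, and a ball of radius $r\sqrt d$ has volume at most $(5r)^d$. For a small fixed $r>0$ we therefore have
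\[
\int_{|\xi|\le r\sqrt d}|\Upsilon|^2\le2(50r\sqrt L)^d+2\pi(B^c)\le Ce^{-c\sqrt d}.
\]
Thus $\varrho\le e^{-r^2\lambda^2d/2}+Ce^{-c\sqrt d}$. Since $\lambda^2d\ge\ell^2/L$ and $s\le Ld$, this proves \eqref{eq.goal}. \qed

\end{document}
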